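# Sparse Nonlinear Dynamical Systems: The Regret Bound from Two Telescoping Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Maran, Tedeschi, Gusmeroli and Restelli showed that their optimistic algorithm DPCBE has regret $\widetilde{\mathcal O}(H^2\chi p_{\mathcal S}\sqrt{d_0dK})$ on dynamical systems that are $d_0$-sparse in $d$ features and whose noise density has variation at most $\chi$. We give a short proof from first principles, for the same algorithm and including the analysis of its sparse regression subroutine. The proof applies Markov's inequality to two products, each bounded by telescoping. One gives the factor $d_0$ and the other gives $d$. It needs no PAC-Bayesian inequality, self-normalized bound, stopping time, least-squares estimator or Azuma inequality. It also proves more: $p_{\mathcal S}$ improves to $\sqrt{p_{\mathcal S}}$, and the sum of the squared suboptimality gaps is polylogarithmic in $K$.

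## 1 Introduction

A model-based reinforcement learning (RL) agent must learn the dynamics of a system while controlling it. For many physical systems, these dynamics involve only a few functions from a large dictionary [Brunton et al., 2016]. This suggests the model

$$s_{h+1}=W_h^\star\phi_h(s_h,a_h)+\eta_h,$$

where $\phi_h$ is known and the unknown matrix $W_h^\star$ has sparse rows. The main theorem of Maran et al. [MTGR, Theorem 5] says that an optimistic planner can exploit this sparsity, even when the noise is far from Gaussian.

Their proof chains several imported results. The table shows what takes the place of each one here.

| Ingredient of the existing proof | Replacement |
|---|---|
| Sparsity bound for SeqSEW, derived from a PAC-Bayesian inequality | A change of variables and Jensen's inequality |
| Online-to-confidence-set conversion, derived from a time-uniform self-normalized bound | Markov's inequality at the last episode |
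| Ellipsoid around a ridge estimator | The triangle inequality |
| Elliptical potential lemma, plus the concentration step needed for a high-probability bound | Markov's inequality for a product of determinant ratios |

The main change is in the last row. We compare the squared gap of an episode directly with the expected relative decrease of an inverse determinant. That inverse determinant cannot become too small, so the squared gaps have a small sum. Thus one step handles both exploration and concentration. The same two-line lemma also validates the confidence sets. That use of it is already known, and Appendix A credits it along with the other ideas we borrow.

**Paper structure.** Section 2 fixes the model. Section 3 recalls the algorithm, states the results and treats misspecification. Related works are in Appendix A, notation in Appendix B, and the complete proofs in Appendix C. Appendix D, which the proofs do not use, justifies two details of the statements.

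## 2 Setting

There are $K$ episodes of $H\ge2$ stages, with states in $\mathcal S\subseteq\mathbb R^{p_{\mathcal S}}$, actions in $\mathcal A$, and rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$. For $h<H$,

$$s_{h+1}=f_h(s_h,a_h)+\eta_h,$$

where $\eta_h$ is independent of the past. The initial state $s_1^k$ of episode $k$ may depend on earlier episodes. Unmarked norms are Euclidean.

**Value functions and regret.** Let $V_h^\pi(s)$ be the expected reward that policy $\pi$ collects from state $s$ at stage $h$ onward, and let $V_h^*=\sup_\pi V_h^\pi$. If $\pi^k$ is played in episode $k$, its gap and the regret are

$$\Delta_k=V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\ge0,\qquad R_K=\sum_{k=1}^K\Delta_k .$$

**Sparsity and noise.** The hypotheses are Assumptions 1 and 4 of [MTGR].

**Assumption 1.** *$f_h=W_h^\star\phi_h$, where $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$ and every row $W^\star_{h,\iota}$ has at most $d_0$ nonzero entries.*

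**Assumption 2.** *Every noise coordinate satisfies $\mathbb E e^{t\eta_{h,\iota}}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$. The vector $\eta_h$ has a density $\mu_h$ whose weak gradient is a measure of total variation at most $\chi$.*

**Inputs.** The agent knows $r_h,\phi_h,\mu_h$ and a failure probability $\delta\in(0,1)$. Put $\delta_0=\delta/(2Hp_{\mathcal S})$. The agent also has positive bounds $X,B,Y$ such that $\|\phi_h\|\le X$, $\|W^\star_{h,\iota}\|\le B$, and the event

$$\mathcal Y=\{|s^k_{h+1,\iota}|\le Y\text{ for all }k,h,\iota\}$$

has probability at least $1-\delta_0$. Any sure bound on the states will do. By the subgaussian tail bound, so will $Y=XB+\sigma\sqrt{2\log(2p_{\mathcal S}HK/\delta_0)}$.

As in the main theorem of [MTGR], $\widetilde{\mathcal O}$ suppresses logarithms and the scale parameters $X,B,Y,\sigma$. Our explicit bounds display all of them.

## 3 Algorithm: Description and Guarantee

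We recall the three components of DPCBE. The first two run separately for each stage $h<H$ and coordinate $\iota$. When these are fixed, we write

$$x_k=\phi_h(s_h^k,a_h^k),\qquad y_k=s^k_{h+1,\iota},\qquad\theta^\star=W^\star_{h,\iota}.$$

**Regression algorithm.** The forecaster is SeqSEW with known bounds $X,Y$ [Gerchinovitz, 2013, Section 3.1]. Let $[\,\cdot\,]$ denote clipping to $[-Y,Y]$, and set

$$\gamma=\frac1{8Y^2},\qquad\tau=\frac{4Y}{X\sqrt K},\qquad\nu(\theta)=\prod_{j=1}^d\frac{3}{2\tau(1+|\theta_j|/\tau)^4}.$$

The prediction of $y_k$ is

$$\widehat y_k=\frac1{Z_k}\int[x_k^\top\theta]\,\exp\Big(-\gamma\sum_{t<k}(y_t-[x_t^\top\theta])^2\Big)\nu(\theta)\,d\theta,$$

where $Z_k$ is the same integral without the factor $[x_k^\top\theta]$. Since $\nu$ is a probability density, $Z_1=1$. Sparsity enters only through the inequality

$$\rho:=16Y^2+32Y^2\max_{h,\iota}\sum_{j=1}^d\log\Big(1+\frac{|(W_h^\star)_{\iota j}|}{\tau}\Big)\le16Y^2+32Y^2d_0\log\Big(1+\frac B\tau\Big).$$

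**Lemma 1.** *Fix $h,\iota$. Outside an event of probability at most $\delta_0$, if $\mathcal Y$ holds then*

$$\sum_{k=1}^K(\widehat y_k-x_k^\top\theta^\star)^2\le\beta_0:=2\rho+8\sigma^2\log(1/\delta_0).$$

**Confidence ball.** Take any $\beta\ge\beta_0$. The set $\mathcal C^1_{h,\iota}$ is the ball $\{\|\theta\|\le B\}$, and for $k\ge2$,

$$\mathcal C^k_{h,\iota}=\Big\{\theta:\ \|\theta\|^2+\sum_{t<k}(\widehat y_t-x_t^\top\theta)^2\le\beta+\|\theta^\star\|^2\Big\}.\tag{1}$$

The radius in [MTGR] is written for $\sigma=1$. At level $\delta_0$ it equals

$$1+2\rho_{\max}+32\log\frac{\sqrt8+\sqrt{1+\rho_{\max}}}{\delta_0},$$

where $\rho_{\max}\ge\rho$ is Gerchinovitz's regret bound. It is therefore an admissible $\beta$.

We use only two properties of the sets:

- **(C1)** If $\sum_{k\le K}(\widehat y_k-x_k^\top\theta^\star)^2\le\beta$, then $\theta^\star\in\mathcal C^k_{h,\iota}$ for every $k\le K$.
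- **(C2)** Every $\theta\in\mathcal C^k_{h,\iota}$ satisfies $\|\theta\|^2+\sum_{t<k}(\widehat y_t-x_t^\top\theta)^2\le b:=\beta+2B^2$.

The set (1) is the one analyzed in Appendix C of [MTGR]. Their displayed equation (4) omits the term $\|\theta\|^2$. That variant also satisfies (C1) and (C2) if it is intersected with the initial ball. With neither the term nor the intersection, the regret can be linear (Appendix D). Both properties also survive replacing the unknown $\|\theta^\star\|^2$ by $B^2$.

**Planning.** Extend value functions by zero outside $\mathcal S$, and write $P_hV(z)=\mathbb E\,V(z+\eta_h)$. Let $\mathcal C_h^k$ be the set of matrices whose row $\iota$ lies in $\mathcal C^k_{h,\iota}$ for every $\iota$. Starting from $Q_H^k=r_H$, the algorithm computes

$$V_h^k(s)=\max_aQ_h^k(s,a),\qquad Q_h^k(s,a)=r_h(s,a)+\max_{W\in\mathcal C_h^k}P_hV_{h+1}^k\big(W\phi_h(s,a)\big),\tag{2}$$

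and plays the greedy policy $\pi^k$. As the algorithm presupposes, the maxima are attained by measurable selections. A maximum over an empty set is taken to be zero. Then $0\le V_h^k\le H$.

**Regret bound.** Put $\ell=d\log(1+KX^2)+\log(1/\delta_0)$.

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, DPCBE satisfies*

$$\sum_{k=1}^K\Delta_k^2\le3H^4\chi^2p_{\mathcal S}\,b\,\ell,\qquad\text{and hence}\qquad R_K\le H^2\chi\sqrt{3p_{\mathcal S}\,b\,\ell K}.$$

*For $\beta=\beta_0$, or for the radius of [MTGR], we have $b=\widetilde{\mathcal O}(d_0)$, so*

$$\boxed{R_K\le\widetilde{\mathcal O}\big(H^2\chi\sqrt{p_{\mathcal S}\,d_0\,d\,K}\big).}$$

Since $\sqrt{p_{\mathcal S}}\le p_{\mathcal S}$, this contains Theorem 5 of [MTGR].

### 3.1 Extension: misspecified models

Suppose now that the identity $f_h=W_h^\star\phi_h$ holds only up to an error $\xi$ in each coordinate, uniformly in $(s,a)$. The general choice of $Y$ in Section 2 then increases by $\xi$.

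**Theorem 3.** *Under this condition and Assumption 2, take $\beta\ge2\rho+16\sigma^2\log(1/\delta_0)+8K\xi^2$. With probability at least $1-\delta$,*

$$R_K\le H^2\chi\sqrt{3p_{\mathcal S}\,b\,\ell K}+H^2\chi\sqrt{p_{\mathcal S}}\,K\xi .$$

*For $\beta=\widetilde{\mathcal O}(d_0+K\xi^2)$, this is $\widetilde{\mathcal O}\big(H^2\chi\sqrt{p_{\mathcal S}}\,(\sqrt{d_0dK}+\sqrt d\,K\xi)\big)$.*

Theorem 8 of [MTGR] enlarges their radius by $K\xi^2\log(1/\delta_0)$, which is enough once $\delta_0\le e^{-8}$. Its statement has no factor $\chi$ in the misspecification term. Appendix D shows that this factor cannot be dropped.

## 4 Conclusions

The regret bound of DPCBE follows from two deterministic lower bounds. The normalizing constant of SeqSEW cannot be much smaller than the exponential weight of the true parameter, which costs $d_0$ logarithms. The inverse determinant of a design matrix cannot be smaller than $(1+KX^2)^{-d}$, which costs $d$ logarithms. Markov's inequality turns the first into a bound on squared prediction errors, and the second into a bound on squared gaps. The algorithm is unchanged, and so is its computational cost.

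## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.

L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

S. L. Brunton, J. L. Proctor, and J. N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. *PNAS*, 113(15):3932–3937, 2016.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

E. Clerico, H. Flynn, W. Kotłowski, and G. Neu. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.

S. Curi, F. Berkenkamp, and A. Krause. Efficient model-based reinforcement learning through optimistic policy search and planning. *NeurIPS*, 2020.

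A. Dalalyan and A. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning*, 72:39–61, 2008.

V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. *JMLR*, 14:729–769, 2013.

S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.

J. Kirschner, A. Krause, M. Meziu, and M. Mutný. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[MTGR] D. Maran, G. Tedeschi, E. Gusmeroli, and M. Restelli. Reinforcement learning vs optimal control: sparse nonlinear dynamical systems between theory and practice. Manuscript. See also their paper *Provably efficient reinforcement learning for sparse dynamical systems with non-Gaussian noise*, AISTATS, PMLR 300:3052–3060, 2026. Our numbering and comments refer to the manuscript only.

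A. Wagenmaker, G. Shi, and K. Jamieson. Optimal exploration for model-based RL in nonlinear systems. arXiv:2306.09210, 2023.

## A Related Works

**RL with additive noise.** The algorithm, the bounded-variation assumption and the theorem are due to [MTGR]. Their proof takes an expectation before applying the elliptical potential lemma, so a high-probability conclusion by that route needs one more concentration argument. For dense parameters and Gaussian noise, Kakade et al. [2020] bound the expected regret, and Wagenmaker et al. [2023, Appendix E] give a high-probability version. Our use of optimism and the Bellman recursion is the standard one. The shift estimate in Lemma 5 is classical [Ambrosio et al., 2000] and also appears in [MTGR].

**Sparse regression and confidence sets.** Confidence sets built from SeqSEW come from Abbasi-Yadkori et al. [2012]; see also Lattimore and Szepesvári [2020, Chapter 23]. It is known that one exponential supermartingale can replace their self-normalized bound. The second half of our proof of Lemma 1 is the subgaussian, fixed-horizon form of Clerico et al. [2025, Theorem 2.4]; see also Kirschner et al. [2025].

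The first half reproves Gerchinovitz's bound. Telescoping the normalizing constants is textbook [Cesa-Bianchi and Lugosi, 2006, Section 3.3]. The prior and the idea of translating it are due to Dalalyan and Tsybakov [2008]. We apply the density-ratio bound directly inside the integral, which bypasses relative entropy.

**Potentials.** The determinant identity we use is the one behind the elliptical potential lemma [Dani et al., 2008; Abbasi-Yadkori et al., 2011]. Summing squared gaps appears in Dani et al. [2008] and, for control, in Curi et al. [2020]. Lemma 4 is folklore; a version is in Foster et al. [2021, Appendix A].

The shortest proof we could assemble from the literature is that of [MTGR] with the conversion of Clerico et al. substituted in. It still needs the other three rows of the table in Section 1. Our contribution is to replace those as well, chiefly through inequality (4) and the application of Lemma 4 to determinant ratios.

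## B Notation

| Symbol | Meaning |
|---|---|
| $X,B,Y$ | Bounds on features, rows of $W_h^\star$, and state coordinates |
| $\sigma,\chi$ | Subgaussian parameter, and variation of the noise density |
| $\delta_0$ | $\delta/(2Hp_{\mathcal S})$ |
| $\rho$ | Regret bound of the forecaster |
| $\beta,\ b$ | Confidence radius, and $\beta+2B^2$ |
| $\ell$ | $d\log(1+KX^2)+\log(1/\delta_0)$ |
| $P_hV(z)$ | $\mathbb E\,V(z+\eta_h)$ |
| $\Delta_k$ | Gap of the policy played in episode $k$ |

## C Proofs

**Lemma 4.** *Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{K+1}$ be $\sigma$-fields. Suppose that $M_k>0$ is $\mathcal F_{k+1}$-measurable, $g_k$ is $\mathcal F_k$-measurable, and $\mathbb E[M_k\mid\mathcal F_k]\le e^{-g_k}$. Then, with probability at least $1-\delta_0$,*

$$\sum_{k=1}^Kg_k\le\log\frac1{\delta_0}-\log\prod_{k=1}^KM_k .$$

*Proof.* By successive conditioning, $\prod_kM_ke^{g_k}$ has mean at most $1$. By Markov's inequality, it exceeds $1/\delta_0$ with probability at most $\delta_0$. ∎

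**Proof of Lemma 1.** Let $L(\theta)=\sum_k(y_k-x_k^\top\theta)^2$ and $\widehat L=\sum_k(y_k-\widehat y_k)^2$.

First suppose that $\mathcal Y$ holds. The function $t\mapsto e^{-\gamma t^2}$ is concave on $[-2Y,2Y]$, so Jensen's inequality gives $Z_{k+1}/Z_k\le e^{-\gamma(y_k-\widehat y_k)^2}$. The inequality $1+|t+t'|\le(1+|t|)(1+|t'|)$ gives $\nu(\theta^\star+v)\ge\kappa\,\nu(v)$, where $\kappa=\prod_j(1+|\theta_j^\star|/\tau)^{-4}$. Since clipping can only reduce the loss,

$$e^{-\gamma\widehat L}\ \ge\ Z_{K+1}\ \ge\ \int e^{-\gamma L(\theta^\star+v)}\nu(\theta^\star+v)\,dv\ \ge\ \kappa\int e^{-\gamma L(\theta^\star+v)}\nu(v)\,dv\ \ge\ \kappa\,e^{-\gamma(L(\theta^\star)+16Y^2)}.$$

The last step is Jensen's inequality again. Under $\nu$, the coordinates of $v$ are independent and centered, with variance $3\tau^2\int_0^\infty t^2(1+t)^{-4}dt=\tau^2$. So the mean of $L(\theta^\star+v)$ is $L(\theta^\star)+\tau^2\sum_k\|x_k\|^2\le L(\theta^\star)+16Y^2$. Taking logarithms,

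$$\widehat L-L(\theta^\star)\le\rho\qquad\text{on }\mathcal Y.\tag{3}$$

Now, without assuming $\mathcal Y$, let $\mathcal F_k$ be the history just before $s^k_{h+1}$ is drawn, and let $\mathcal F_{K+1}$ be the full history. Put $e_k=\widehat y_k-x_k^\top\theta^\star$ and

$$M_k=\exp\frac{(y_k-x_k^\top\theta^\star)^2-(y_k-\widehat y_k)^2}{4\sigma^2}=\exp\frac{2e_k\eta^k_{h,\iota}-e_k^2}{4\sigma^2}.$$

Subgaussianity gives $\mathbb E[M_k\mid\mathcal F_k]\le\exp(-e_k^2/(8\sigma^2))$. By (3), $\prod_kM_k\ge\exp(-\rho/(4\sigma^2))$ on $\mathcal Y$. Lemma 4 with $g_k=e_k^2/(8\sigma^2)$ gives the claim. ∎

Only (3) depends on the forecaster. Any other version of SeqSEW may therefore be used, with its own regret bound in place of $\rho$.

### C.1 Regret bound

**Lemma 5.** *For measurable $V:\mathbb R^{p_{\mathcal S}}\to[0,H]$,*

$$|P_hV(z)-P_hV(z')|\le H\min\{1,\ \chi\|z-z'\|/2\}.$$

*Moreover, $\chi\sigma\ge1/4$.*

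*Proof.* If $\mu_h$ is smooth, integrating its gradient along a segment gives

$$\|\mu_h(\cdot-z)-\mu_h(\cdot-z')\|_{L^1}\le\chi\|z-z'\|.$$

The general case follows by mollification, which converges in $L^1$ and does not increase the variation. Integrating this difference of densities against $V-H/2$ gives the bound $H\chi\|z-z'\|/2$. The bound $H$ is trivial.

For the last claim, take $V(s)=H\mathbf 1\{|s_1|<2\sigma\}$, $z=0$ and $z'=(4\sigma,0,\dots,0)$. Chebyshev's inequality gives $P_hV(z)\ge3H/4$ and $P_hV(z')\le H/4$. Hence $1/2\le2\chi\sigma$. ∎

**Proof of Theorem 2.** By Lemma 1, (C1) and a union bound, the event

$$\mathcal G=\{W_h^\star\in\mathcal C_h^k\text{ for all }h<H,\ k\le K\}$$

fails with probability at most $(1+(H-1)p_{\mathcal S})\delta_0$. The last stage has no transition, so we set $\phi_H=0$. Define $c=\chi^2p_{\mathcal S}b$ and

$$\Lambda_h^k=I+\sum_{t<k}\phi_h(s_h^t,a_h^t)\phi_h(s_h^t,a_h^t)^\top,\qquad u_h^k(s,a)=\phi_h(s,a)^\top(\Lambda_h^k)^{-1}\phi_h(s,a).$$

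Functions of $(s,a)$ written without arguments are evaluated at $(s_h^k,a_h^k)$. Let $\mathbb E_k$ denote expectation given the first $k-1$ episodes and $s_1^k$. This time we apply Lemma 4 to

$$M_k=\frac1H\sum_{h=1}^H\frac1{1+u_h^k},\qquad g_k=1-\mathbb E_kM_k .$$

Its hypothesis holds whether or not $\mathcal G$ does, since $1-g_k\le e^{-g_k}$.

*Step 1: the $g_k$ have a small sum.* A rank-one update gives $\det\Lambda_h^{k+1}=(1+u_h^k)\det\Lambda_h^k$. The eigenvalues of $\Lambda_h^{K+1}$ are at most $1+KX^2$. By the AM–GM inequality and telescoping,

$$\prod_kM_k\ \ge\ \prod_{k,h}\Big(\frac{\det\Lambda_h^k}{\det\Lambda_h^{k+1}}\Big)^{1/H}\ \ge\ (1+KX^2)^{-d}.$$

Lemma 4 therefore gives $\sum_kg_k\le\ell$ with probability at least $1-\delta_0$.

*Step 2: $g_k$ controls the squared gap.* Fix an episode $k$ in which $W_h^\star\in\mathcal C_h^k$ for all $h<H$. This condition is determined before the episode starts.

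By (C2), the affine map $\theta\mapsto\big(\theta,(x_t^\top\theta-\widehat y_t)_{t<k}\big)$ sends $\mathcal C^k_{h,\iota}$ into the ball of radius $\sqrt b$. The triangle inequality gives $(\theta-\theta^\star)^\top\Lambda_h^k(\theta-\theta^\star)\le4b$ for all $\theta\in\mathcal C^k_{h,\iota}$. Applying Cauchy–Schwarz to each row,

$$\|(W-W_h^\star)\phi_h(s,a)\|^2\le4p_{\mathcal S}\,b\,u_h^k(s,a)\qquad\text{for all }W\in\mathcal C_h^k .$$

Use the candidate $W_h^\star$ in (2) for a lower bound, and Lemma 5 for an upper bound:

$$0\ \le\ Q_h^k(s,a)-r_h(s,a)-P_hV^k_{h+1}(f_h(s,a))\ \le\ w_h^k(s,a):=H\sqrt{\min\{1,\,c\,u_h^k(s,a)\}}.\tag{$*$}$$

By backward induction, the left inequality gives $V_1^k\ge V_1^\pi$ for every policy $\pi$. Summing the right inequality along the trajectory of $\pi^k$ gives $V_1^k(s_1^k)-V_1^{\pi^k}(s_1^k)\le\mathbb E_k\sum_hw_h^k$. Thus $\Delta_k\le\mathbb E_k\sum_hw_h^k$.

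A minimum is at most a weighted average, so for $u\ge0$,

$$\min\{1,cu\}\le\frac{u\cdot1+1\cdot cu}{u+1}=(1+c)\Big(1-\frac1{1+u}\Big).$$

Together with Cauchy–Schwarz, this gives

$$\Delta_k^2\ \le\ \Big(\mathbb E_k\sum_hw_h^k\Big)^2\ \le\ H\,\mathbb E_k\sum_h(w_h^k)^2\ \le\ (1+c)H^4g_k.\tag{4}$$

*Conclusion.* The event $\mathcal G$ and the conclusion of Step 1 hold together except with probability $(2+(H-1)p_{\mathcal S})\delta_0\le\delta$. When they hold, summing (4) gives $\sum_k\Delta_k^2\le(1+c)H^4\ell$. Since $\delta_0\le1/4$, we have $b\ge8\sigma^2$. Lemma 5 then gives $c\ge1/2$, so $1+c\le3c$. This proves the first bound, and $R_K^2\le K\sum_k\Delta_k^2$ proves the second. ∎

### C.2 Misspecified models

**Proof of Theorem 3.** Two places change.

In the proof of Lemma 1, we now have $y_k=x_k^\top\theta^\star+\zeta_k+\eta^k_{h,\iota}$, where $\zeta_k$ is $\mathcal F_k$-measurable and $|\zeta_k|\le\xi$. Inequality (3) holds for arbitrary data in $[-Y,Y]$ and is unaffected. Define $M_k$ by the same loss difference, with denominator $8\sigma^2$. Subgaussianity and $2e_k\zeta_k\le e_k^2/4+4\xi^2$ give

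$$\mathbb E[M_k\mid\mathcal F_k]\le\exp\frac{e_k^2/4+2e_k\zeta_k-e_k^2}{8\sigma^2}\le\exp\frac{4\xi^2-e_k^2/2}{8\sigma^2}.$$

On $\mathcal Y$, Lemma 4 yields $\sum_ke_k^2\le2\rho+16\sigma^2\log(1/\delta_0)+8K\xi^2\le\beta$, except with probability $\delta_0$. So the bound on the probability of $\mathcal G$ is unchanged.

In Step 2, Lemma 5 shows that replacing $W_h^\star\phi_h$ by $f_h$ changes $P_hV_{h+1}^k$ by at most $\varepsilon=H\chi\sqrt{p_{\mathcal S}}\,\xi/2$. Thus $(*)$ holds with bounds $-\varepsilon$ and $w_h^k(s,a)+\varepsilon$, and

$$\Delta_k\le2H\varepsilon+\mathbb E_k\sum_hw_h^k\le2H\varepsilon+H^2\sqrt{3c\,g_k}.$$

Sum over $k$, and use Cauchy–Schwarz and Step 1. ∎

## D Two Examples

Both examples have $H=2$, $\mathcal S=\mathbb R$, $d=d_0=1$, $W^\star_1=0$ and $X=B=\sigma=1$. Appending zero features gives any other fixed $d$ and $d_0$.

**The confidence sets must be bounded.** Suppose that $\|\theta\|^2$ is dropped from (1) and the result is not intersected with the initial ball. Use the radius of [MTGR], so that $\beta\ge\beta_0+1$. Let the noise be uniform on $(-1,1)$, so that $\chi=Y=1$. Put $T=1+2\sqrt\beta$ and $A=4\sqrt\beta\,(T+1)$. The actions are $0,1,\dots,K$, and

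$$\phi_1(0)=0,\quad r_1(0)=\tfrac12,\qquad\phi_1(a)=A^{a-K},\quad r_1(a)=\tfrac1{4a}\quad(a\ge1),\qquad r_2(s)=\mathbf 1\{s>T\}.$$

By Lemma 1, $\sum_k\widehat y_k^2\le\beta-1$ with probability at least $1-\delta_0$. Work on this event, and write $N_k^2=\sum_{t<k}x_t^2$. For $k\ge2$, the confidence set contains every $\theta$ with $|\theta|N_k\le1/(2\sqrt\beta)$, and all its members satisfy $|\theta|N_k\le2\sqrt\beta$.

The first episode plays action $0$. Suppose that actions $0,\dots,k-2$ have been played, in that order. Each has feature at most $N_k$, and hence optimistic value at most $1/2$. Since $N_k\le2\phi_1(k-1)/A$, the confidence set contains $\theta=(T+1)/\phi_1(k-1)$. Action $k-1$ therefore has optimistic value $1+1/(4(k-1))$, which is the largest, and it is played next. The true second-stage reward is always zero, so $R_K\ge(K-1)/4$.

**The misspecification term needs $\chi$.** Take $\mathcal A=\{0,1\}$, $\phi_1=0$ and $f_1(a)=\xi a$, with $\xi=K^{-1/4}$. Let the noise be uniform on $(-\xi/2,\xi/2)$, so that $\chi=2/\xi$ and $Y=2$ is valid. Set $r_1(a)=(1-a)/2$ and $r_2(s)=\mathbf 1\{s>\xi/2\}$.

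Every model predicts zero second-stage reward, so the algorithm always plays $0$ and earns $1/2$. Action $1$ earns $1$. Hence $R_K=K/2$, whereas a bound of the form $\widetilde{\mathcal O}(\chi\sqrt K+K\xi)$ would give $\widetilde{\mathcal O}(K^{3/4})$.
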